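# A short convergence proof for semidefinite relaxations of second-order cone tensor eigenvalue complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Cheng, Zhang and Ni on Lasserre-type relaxations for the smallest boundary second-order cone complementarity eigenvalue of a tensor pair, subject to a bound $\lambda^2\le M$. The relaxations detect infeasibility, and otherwise converge to that eigenvalue. The convergence is finite if there are finitely many such eigenvalues. If, in addition, the smallest one has finitely many normalized boundary eigenvectors, then all minimizers of high-order relaxations satisfy a rank condition. Infeasibility detection and asymptotic convergence are derived from one polynomial identity, without citing any Positivstellensatz. The two finiteness statements are derived from one univariate certificate, and the only theorem cited for them is the real Nullstellensatz.

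**Keywords** Second-order cone · Tensor eigenvalue complementarity · Lasserre's hierarchy · Flat truncation

**Mathematics Subject Classification** 14P10 · 15A69 · 90C22 · 90C33

## 1 Introduction

For integers $m\ge2$ and $n\ge1$, let $\mathbb T^m(\mathbb R^{n+1})$ be the space of real arrays $\mathcal A=(\mathcal A_{i_1\dots i_m})$ whose indices run from $1$ to $n+1$. Such a tensor sends $x\in\mathbb R^{n+1}$ to the vector $\mathcal Ax^{m-1}$ with entries
$$(\mathcal Ax^{m-1})_j=\sum_{i_2,\dots,i_m}\mathcal A_{ji_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$
Let $\mathcal K=\{(z,s)\in\mathbb R^n\times\mathbb R:\|z\|\le s\}$ be the second-order cone, which is self-dual. Given $\mathcal A,\mathcal B\in\mathbb T^m(\mathbb R^{n+1})$, the second-order cone tensor eigenvalue complementarity problem (SOCTEiCP) asks for $\lambda\in\mathbb R$ and $x\ne0$ with
$$\mathcal K\ni x\perp(\mathcal Ax^{m-1}-\lambda\mathcal Bx^{m-1})\in\mathcal K.\tag{1.1}$$
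A solution $(\lambda,x)$ is an SOC-complementarity eigenpair, or an *eigenpair* for short. We always normalize $x=(z,1)$. The eigenpair is *boundary* if $\|z\|=1$ and *interior* if $\|z\|<1$.

Cone eigenvalue complementarity problems for tensors were introduced in [10], and the second-order cone case was studied in [5]. Cheng, Zhang and Ni [4] compute the eigenpairs by Lasserre's hierarchy [8]. Their main result is the convergence theorem [4, Theorem 4.1], whose proof follows Nie and Zhang [15, Theorem 3.1]. It obtains infeasibility from the Positivstellensatz, compactness from an argument in [14], and asymptotic convergence from [8], hence from Putinar's theorem [16]. For finite convergence it combines interpolation, the real Nullstellensatz and [13, Lemma 2.1]. For the rank condition it cites Nie's flat truncation theorem [12, Theorem 2.6].

Much of the work lies in the theorems of Putinar and Nie. Among the elementary proofs of the former, Marshall's proof [11, Theorem 5.4.4] of Jacobi's representation theorem [6] passes through maximal quadratic modules, and Averkov's proof [1] uses Pólya's theorem. The proof of the latter uses Gröbner bases and a limit along sum of squares certificates whose coefficients may be unbounded. A general criterion for flat truncation was later given by Baldi and Mourrain [2].

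**Contributions:** We prove all of [4, Theorem 4.1], for every $M>0$, without these two theorems and without semidefinite duality. Two observations replace them.

First, one identity shows that a variable can be fixed at its best certified lower bound without making $-1$ certifiable (Lemma 3.3). Fixing $\lambda,z_1,\dots,z_n$ in turn produces an eigenpair whose eigenvalue is the best certified lower bound for $\lambda$. This gives infeasibility detection and asymptotic convergence together.

Second, when there are finitely many eigenvalues and $\lambda_1$ is the smallest, the polynomial $(\lambda-\lambda_1)-\delta(\lambda-\lambda_1)^2+\varepsilon$ has, for small $\delta>0$, a certificate of degree independent of $\varepsilon>0$. This gives finite convergence. The quadratic term also puts $\lambda-\lambda_1$ in the kernel of every optimal moment matrix of high order, so the rank condition needs no limit of certificates.

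Borrowed ideas are credited where they are used and in Remark 4.2.

Section 2 fixes notation and states the real Nullstellensatz. Section 3 writes the SOCTEiCP as polynomial systems and proves the first observation. Section 4 proves the main theorem and extends it to the subsequent boundary eigenvalues. Section 5 treats the interior problem.

## 2 Preliminaries

Write $u=(u_0,\dots,u_n)=(\lambda,z)$, and let $\Sigma$ be the set of sums of squares in $\mathbb R[u]$. For polynomial tuples $h$ and $g$, let $I(h)$ be the ideal generated by $h$, and let $Q(g)=\Sigma+\sum_i g_i\Sigma$. The truncations $I_{2k}(h)$ and $Q_k(g)$ consist of the sums $\sum_i h_ip_i$ and $\sigma_0+\sum_i g_i\sigma_i$, with $\sigma_i\in\Sigma$, in which every summand has degree at most $2k$.

A *quadratic module* is a set $D\subseteq\mathbb R[u]$ that contains $1$ and is closed under addition and under multiplication by squares. It is *proper* if $-1\notin D$, or equivalently if it contains no negative constant. Since $4p=(p+1)^2-(p-1)^2$,
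$$\pm q\in D\quad\Longrightarrow\quad pq\in D\ \text{ for all }p\in\mathbb R[u].\tag{2.1}$$

For $y=(y_\alpha)_{|\alpha|\le2k}$ and $f=\sum_\alpha f_\alpha u^\alpha$ of degree at most $2k$, put $\langle f,y\rangle=\sum_\alpha f_\alpha y_\alpha$. The localizing matrix $L_q^{(k)}(y)$ is the symmetric matrix of the quadratic form $p\mapsto\langle qp^2,y\rangle$, where $\deg(qp^2)\le2k$. For a tuple $q$, take the block diagonal matrix. The moment matrices are $M_t(y)=(y_{\alpha+\beta})_{|\alpha|,|\beta|\le t}$ for $t\le k$. If $M_k(y)\succeq0$ and $\deg p,\deg q\le k$, the Cauchy–Schwarz inequality gives
$$\langle q^2,y\rangle\le0\quad\Longrightarrow\quad\langle qp,y\rangle=0.\tag{2.2}$$

The following classical theorem is needed only for part (3) of Theorem 4.1.

**Theorem 2.1** (Real Nullstellensatz; [17], [3, Corollary 4.4.3]) *If a polynomial $f$ vanishes on $\{u\in\mathbb R^{n+1}:h=0,\ g_1\ge0,\ g_2\ge0\}$, then $-f^{2l}\in I(h)+Q(g_1,g_2,g_1g_2)$ for some $l\ge1$.*

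The relaxations below do not contain the product $g_1g_2$, so we remove it. The special role of two inequalities is known from the work of Jacobi and Prestel [7].

**Lemma 2.2** *Under the hypothesis of Theorem 2.1, $-f^{2l}\in I(h)+Q(g_1,g_2)$ for some $l\ge1$.*

*Proof* Let $D=I(h)+Q(g_1,g_2)$. Its subset $T=I(h)+Q(g_1)$ is closed under multiplication. Theorem 2.1 gives $r,s\in T$ with $e:=f^{2l}+r=-g_2s$. Both $es\in T$ and $-es=g_2s^2$ lie in $D$, so $-e^2=g_2es\in D$ by (2.1). Hence $-f^{4l}=-e^2+r(2f^{2l}+r)\in D$. □

## 3 Reformulation of the SOCTEiCP and properties of its certificates

Put $w=\mathcal Ax^{m-1}-\lambda\mathcal Bx^{m-1}$ with $x=(z,1)$. The next lemma is [4, Theorem 3.4], for which we give a direct proof.

**Lemma 3.1** *If $\|z\|<1$, then $(\lambda,x)$ is an eigenpair exactly when $w=0$. If $\|z\|=1$, it is an eigenpair exactly when $w=\mu(-z,1)$ with $\mu\ge0$.*

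*Proof* Both conditions clearly imply (1.1). Conversely, write $w=(w',\mu)$. Then (1.1) gives $\|w'\|\le\mu=-z^Tw'\le\|z\|\,\|w'\|$. For $\|z\|<1$ this forces $w=0$. For $\|z\|=1$ it gives $\|w'+\mu z\|^2=\|w'\|^2-\mu^2\le0$. □

Fix $M>0$ and define $h=(h_1,\dots,h_{n+1})$ and $g=(g_1,g_2)$ by
$$h_i=w_i+w_{n+1}z_i\ \ (i\le n),\qquad h_{n+1}=z^Tz-1,\qquad g_1=w_{n+1},\qquad g_2=M-\lambda^2.$$
By Lemma 3.1, the compact set
$$\Omega=\{u\in\mathbb R^{n+1}:h(u)=0,\ g(u)\ge0\}$$
represents the boundary eigenpairs with $\lambda^2\le M$. In [4], $M$ is chosen so large that these are all the boundary eigenpairs.

For $k\ge1$, let $C_k$ be the convex cone of finite sums of terms
$$qp^2,\qquad q\in\{1,g_1,g_2,\pm h_1,\dots,\pm h_{n+1}\},\qquad\deg(qp^2)\le2k.$$
The union $C=\bigcup_kC_k$ is a quadratic module, equal to $I(h)+Q(g)$ by (2.1). Its elements are nonnegative on $\Omega$. We first record a standard bound (compare [1, Lemma 6]).

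**Lemma 3.2** *If $\deg f\le2k$, then $c\pm f\in C_k$ for some constant $c>0$.*

*Proof* Let $\rho=M+1$. Then $\rho-u_j^2=g_2-h_{n+1}+\sum_{i\ne j}u_i^2\in C_1$. By induction, the identity
$$\rho^{|\alpha|+1}-u^{2\alpha}u_j^2=\rho\,(\rho^{|\alpha|}-u^{2\alpha})+u^{2\alpha}(\rho-u_j^2)$$
gives $\rho^{|\alpha|}-u^{2\alpha}\in C_k$ for $|\alpha|\le k$. Adding two such elements to $(u^\alpha\pm u^\beta)^2$ gives $\rho^{|\alpha|}+\rho^{|\beta|}\pm2u^{\alpha+\beta}\in C_k$ for $|\alpha|,|\beta|\le k$. This proves the claim for monomials, and hence for their linear combinations. □

The next lemma is the key step.

**Lemma 3.3** *Let $D\supseteq C$ be a proper quadratic module and let $f\in\mathbb R[u]$. Then $\gamma=\sup\{\tau\in\mathbb R:f-\tau\in D\}$ is finite, and the quadratic module $D+(f-\gamma)\mathbb R[u]$ is proper.*

*Proof* Choose $c_0$ with $c_0\pm f\in D$. Then $\gamma\ge-c_0$. Also $\gamma\le c_0$, because $f-\tau\in D$ implies $c_0-\tau\in D$. Put $a=f-\gamma$, so that $a+\varepsilon\in D$ for every $\varepsilon>0$.

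Suppose that $-1\in D+a\mathbb R[u]$, that is, $ap-1\in D$ for some polynomial $p$. By Lemma 3.2, choose $c>0$ with $c-ap^2\in D$, and then $b>0$ with $b-(c-p)^2\in D$. All four summands on the left of the identity
$$(a+\varepsilon)(c-p)^2+2c\,(ap-1)+(c-ap^2)+\varepsilon\bigl(b-(c-p)^2\bigr)=c^2a-c+\varepsilon b\tag{3.1}$$
lie in $D$. Taking $\varepsilon=c/(2b)$ gives $f-\gamma-\frac1{2c}\in D$, which contradicts the definition of $\gamma$. □

**Proposition 3.4** *If $C$ is proper, then $\Omega$ contains a point $\xi$ whose $\lambda$-coordinate is $\xi_0=\sup\{\tau:\lambda-\tau\in C\}$.*

*Proof* Starting from $C$, apply Lemma 3.3 to $u_0=\lambda$ and then to $u_1,\dots,u_n$, enlarging the module each time. We obtain real numbers $\xi_0,\dots,\xi_n$, with $\xi_0$ as stated, such that
$$D=C+I(u_0-\xi_0,\dots,u_n-\xi_n)$$
is proper. For $q\in C$, the constant $q(\xi)=q+(q(\xi)-q)$ lies in $D$ and is therefore nonnegative. Taking $q=g_i$ and $q=\pm h_i$ shows that $\xi\in\Omega$. □

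## 4 Computation of boundary eigenpairs

### 4.1 Computation of $\mathbb S_1$

With the convention $\min\emptyset=+\infty$, let
$$\lambda_1=\min\{\lambda:(\lambda,z)\in\Omega\},\qquad\mathbb S_1=\{(\lambda,z)\in\Omega:\lambda=\lambda_1\}.\tag{4.1}$$
For $k\ge k_0=\lceil(m+2)/2\rceil$, the moment relaxation of [4] is
$$v_k=\min\bigl\{\langle\lambda,y\rangle:\ \langle1,y\rangle=1,\ L_h^{(k)}(y)=0,\ L_g^{(k)}(y)\succeq0,\ M_k(y)\succeq0\bigr\},\tag{4.2}$$
and the sum of squares relaxation is
$$\bar v_k=\sup\{\tau:\lambda-\tau\in I_{2k}(h)+Q_k(g)\}.\tag{4.3}$$
The stopping test is the rank condition
$$\operatorname{rank}M_{t-k_0}(y)=\operatorname{rank}M_t(y)\quad\text{for some }t\in[k_0,k].\tag{4.4}$$

By definition, $y$ is feasible for (4.2) exactly when $\langle1,y\rangle=1$ and $\langle q,y\rangle\ge0$ for all $q\in C_k$. In particular, each $\xi\in\Omega$ gives a feasible vector $(\xi^\alpha)_{|\alpha|\le2k}$. The cone in (4.3) contains $C_k$, and its elements are nonnegative on $\Omega$. Therefore
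$$\lambda-\tau\in C_k\quad\Longrightarrow\quad\tau\le v_k\le\lambda_1\ \text{ and }\ \tau\le\bar v_k\le\lambda_1.\tag{4.5}$$

**Theorem 4.1** (Cheng, Zhang and Ni [4, Theorem 4.1]) *Let $\mathcal A,\mathcal B\in\mathbb T^m(\mathbb R^{n+1})$ and $M>0$.*

1. *The set $\Omega$ is empty if and only if (4.2) is infeasible at some order $k$.*
2. *If $\Omega\ne\emptyset$, then (4.2) has a nonempty compact feasible set for every $k\ge k_0$, and both $v_k$ and $\bar v_k$ tend to $\lambda_1$.*
3. *Suppose that $\lambda$ takes finitely many values on $\Omega$, as it does when there are finitely many boundary eigenvalues. Then $v_k=\bar v_k=\lambda_1$ for all large $k$. If $\mathbb S_1$ is also finite, then for all large $k$ every minimizer of (4.2) satisfies (4.4).*

*Proof* (1) A point of $\Omega$ gives a feasible vector at every order. If $\Omega=\emptyset$, Proposition 3.4 shows that $-1\in C_k$ for all large $k$. No $y$ with $\langle1,y\rangle=1$ is nonnegative on such a cone.

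(2) The feasible set is nonempty and closed. It is bounded, because $c\pm u^\alpha\in C_k$ (Lemma 3.2) gives $|y_\alpha|\le c$.

Since $\Omega\ne\emptyset$, the module $C$ is proper. Proposition 3.4 then gives $\sup\{\tau:\lambda-\tau\in C\}\ge\lambda_1$. So for each $\tau<\lambda_1$ we have $\lambda-\tau\in C_k$ for all large $k$, and (4.5) gives both limits.

(3) If $\Omega=\emptyset$, then $-1\in C_k$ for large $k$. In that case all three values are $+\infty$ by Lemma 3.2 and (4.5), and there are no minimizers. So let $\lambda_1<\dots<\lambda_N$, with $N\ge1$, be the values of $\lambda$ on $\Omega$.

*Finite convergence.* By Lemma 2.2, there are $l\ge1$ and $k_1\ge k_0$ such that
$$-P\in C_{k_1},\qquad\text{where }P=\prod_{i=1}^N(\lambda-\lambda_i)^{2l}.$$
Put $a=\lambda-\lambda_1$ and fix $\delta>0$ with $\delta(\lambda_N-\lambda_1)\le1$. For $\varepsilon>0$, the univariate quadratic $F=a-\delta a^2+\varepsilon$ is positive at each $\lambda_i$. Hence $-F/P$ is negative near the $\lambda_i$, continuous elsewhere, and bounded at infinity. It is therefore bounded above by some $c>0$.

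Thus $F+cP$ is a nonnegative univariate polynomial of degree at most $2k_1$, and so it is a sum of squares of polynomials of degree at most $k_1$. Adding $-cP$ gives
$$a-\delta a^2+\varepsilon\in C_{k_1}\qquad\text{for every }\varepsilon>0.\tag{4.6}$$
In particular $a+\varepsilon\in C_{k_1}$, and (4.5) yields $v_k=\bar v_k=\lambda_1$ for all $k\ge k_1$.

*Rank condition.* Suppose that $\mathbb S_1$ is finite. For $j=0,\dots,n$, choose a monic univariate polynomial $q_j(u_j)$ vanishing on $\mathbb S_1$. Apply Lemma 2.2 with the equations $h=0$, $a=0$. After replacing each $q_j$ by a power, we get polynomials $p_j$ with
$$ap_j-q_j^2\in C.\tag{4.7}$$
Put $d=\sum_j\deg q_j$ and $t=d+k_0$. Take any $k\ge\max\{k_1,2t\}$ so large that every $p_j$ has degree at most $k$ and the polynomials (4.7) lie in $C_k$.

Let $y$ be a minimizer of (4.2). Then $\langle a,y\rangle=0$, so (4.6) gives $\langle a^2,y\rangle\le0$. By (2.2) and (4.7), $\langle q_j^2,y\rangle\le\langle ap_j,y\rangle=0$. A second use of (2.2) gives
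$$\langle q_jp,y\rangle=0\qquad\text{whenever }\deg p\le2t.\tag{4.8}$$

If $d<|\alpha|\le t$, then $\alpha_j\ge\deg q_j$ for some $j$. Hence $u^\alpha=q_ju^\beta+r$ for a monomial $u^\beta$ and a polynomial $r$ of degree less than $|\alpha|$. By (4.8), the column of $M_t(y)$ indexed by $\alpha$ is a combination of columns of lower degree. So the columns of degree at most $d$ span the column space, and by symmetry the same holds for the rows. Therefore $\operatorname{rank}M_t(y)=\operatorname{rank}M_d(y)$, which is (4.4). □

**Remark 4.2** The multiplier $(c-p)^2$ in (3.1), and its use to improve a certified lower bound, are adapted from Marshall's proof of [11, Theorem 5.4.4]. The supremum in Lemma 3.3 is the cut used classically for maximal Archimedean modules. The lemma is also an algebraic analogue of the fact that the infimum of the numerical range of a bounded self-adjoint operator belongs to its spectrum. The simplification here is to adjoin the *equation* $f=\gamma$. The same step then constructs the point, so Zorn's lemma and the structure theory of maximal modules are not needed. With any polynomial fixed before the coordinates, the argument also reproves Putinar's theorem for quadratic modules containing some $\rho-\|u\|^2$.

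Adding a large multiple of an even power to obtain a univariate sum of squares is Nie's device [13, Lemma 2.1]. Passing from a Nullstellensatz identity to the kernel of a moment matrix, and then to its rank, follows [9, 12]. The term $-\delta a^2$ in (4.6) replaces the limiting argument of [12], and the polynomials $q_j$ replace its Gröbner basis.

### 4.2 Computation of $\mathbb S_{i+1}$

To pass from the eigenpairs $\mathbb S_i$ of the $i$th boundary eigenvalue to the next set $\mathbb S_{i+1}$, the method of [4] solves, for suitable $\theta\in\mathbb R$,
$$\min\{\lambda:u\in\Omega,\ \lambda-\theta\ge0\}\qquad\text{and}\qquad\min\{-\lambda:u\in\Omega,\ \theta-\lambda\ge0\}.\tag{4.9}$$
Their relaxations are formed by appending the new inequality to $g$.

**Corollary 4.3** *Assume, as in [4], that every boundary eigenvalue satisfies $\lambda^2\le M$. Then Theorem 4.1 holds for each problem in (4.9), with $\Omega$, $\lambda_1$ and $\mathbb S_1$ replaced by its feasible set, optimal value and set of minimizers.*

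*Proof* The proof of Theorem 4.1 used only two properties of the constraints: that $M+1-\|u\|^2\in C_1$, and that the feasible set is described by the equations and two of the inequalities, so that Lemma 2.2 applies. The first property survives the addition of a constraint. The second holds because $g_2\ge0$ is redundant. For the second problem, use $-\lambda$ as the first coordinate. □

Consequently, if there are finitely many normalized boundary eigenpairs and $M$ is as in Corollary 4.3, each hierarchy for (4.1) or (4.9) reaches infeasibility or the rank condition at a finite order. We take $M$ as given and do not revisit the search for it in [4, Sect. 4.3].

## 5 Computation of interior eigenpairs

The interior eigenpairs are computed in [4] from the problem
$$\min\{\lambda:\ w=0,\ 1-z^Tz\ge0,\ M-\lambda^2\ge0\},\tag{5.1}$$
with relaxations of orders $k\ge k_0=\lceil(m+1)/2\rceil$. By Lemma 3.1, its feasible set consists of the interior eigenpairs and the boundary eigenpairs with $w=0$, subject to $\lambda^2\le M$. The finiteness hypotheses below refer to this whole set.

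**Corollary 5.1** *For every $M>0$, Theorem 4.1 holds for (5.1), with $\Omega$, $\lambda_1$ and $\mathbb S_1$ replaced by its feasible set, optimal value and set of minimizers.*

*Proof* There are exactly two inequalities, and their sum is $M+1-\|u\|^2$. So both properties named in the proof of Corollary 4.3 hold. □

## References

1. Averkov, G.: Constructive proofs of some Positivstellensätze for compact semialgebraic subsets of $\mathbb R^d$. arXiv:1201.4066
2. Baldi, L., Mourrain, B.: Exact moment representation in polynomial optimization. arXiv:2012.14652
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Cheng, L., Zhang, X., Ni, G.: A semidefinite relaxation method for second-order cone tensor eigenvalue complementarity problems. J. Glob. Optim. **79**, 715–732 (2021)
5. Hou, J., Ling, C., He, H.: A class of second-order cone eigenvalue complementarity problems for higher-order tensors. J. Oper. Res. Soc. China **5**, 45–64 (2017)
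6. Jacobi, T.: A representation theorem for certain partially ordered commutative rings. Math. Z. **237**, 259–273 (2001)
7. Jacobi, T., Prestel, A.: Distinguished representations of strictly positive polynomials. J. Reine Angew. Math. **532**, 223–235 (2001)
8. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
9. Lasserre, J.B., Laurent, M., Rostalski, P.: Semidefinite characterization and computation of zero-dimensional real radical ideals. Found. Comput. Math. **8**, 607–647 (2008)
10. Ling, C., He, H., Qi, L.: On the cone eigenvalue complementarity problem for higher-order tensors. Comput. Optim. Appl. **63**, 143–168 (2016)
11. Marshall, M.: Positive Polynomials and Sums of Squares. American Mathematical Society, Providence (2008)
12. Nie, J.: Certifying convergence of Lasserre's hierarchy via flat truncation. Math. Program. **142**, 485–510 (2013)
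13. Nie, J.: Polynomial optimization with real varieties. SIAM J. Optim. **23**, 1634–1646 (2013)
14. Nie, J., Yang, Z., Zhang, X.: A complete semidefinite algorithm for detecting copositive matrices and tensors. SIAM J. Optim. **28**, 2902–2921 (2018)
15. Nie, J., Zhang, X.: Real eigenvalues of nonsymmetric tensors. Comput. Optim. Appl. **70**, 1–32 (2018)
16. Putinar, M.: Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. **42**, 969–984 (1993)
17. Stengle, G.: A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. Math. Ann. **207**, 87–97 (1974)
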